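\documentclass[11pt]{article}
\usepackage{natbib,amsmath,amssymb,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{samplingscheme}{Sampling Scheme}
\numberwithin{equation}{section}
\bibpunct[, ]{(}{)}{;}{a}{,}{,}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\IACT}{IACT}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Spectral gaps for the extended space particle Gibbs sampler}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the extended space particle Gibbs sampler of Carter, Mendes and Kohn,
which adds a Markov chain Monte Carlo (MCMC) run to each step of backward
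simulation. Their convergence theorem gives no rate. We show that the spectral
gap is at least $\gamma\lambda/(6+\gamma\lambda)$, where $\lambda$ is the gap
per sweep of a single-site sampler and $\gamma$ compares the MCMC runs with the
moves of that sampler. The bound holds for every series length, number of
particles and choice of importance densities, and the weights may be unbounded.
For a natural class of moves we determine the gap up to absolute constants, and
we show that the autocorrelation time of any function is at most 41 times its
value under backward simulation. We also obtain a gap that is uniform in the
series length for nearly degenerate models in which backward simulation and
single-site updating both fail. In log-concave examples of dimension $d$, runs
with a length of order $d$ give a dimension-free gap, while backward simulation
can need exponentially many particles.
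\end{abstract}

\section{Introduction}

This article concerns the speed of particle Gibbs samplers for general state
space models. Its aim is to replace the qualitative convergence theorem for the
sampler of \citet{cmk} by explicit rates, and to identify when the extra MCMC
runs in that sampler are worthwhile.

\citet{adh} introduce the particle Gibbs sampler. \citet{cs}, \citet{ldm} and
\citet{alv} prove that it is uniformly ergodic when the importance weights are
bounded, and \citet{alv} show that boundedness is also necessary. Their rates
are stable only if the number of particles $N$ grows at least linearly with the
series length $T$. \citet{whiteley} and \citet{ls} add backward simulation, which
is analysed with fixed $N$ by \citet{lsv}. The strongest rate we know of in the
literature is that of \citet{klsv}, who obtain a spectral gap that is uniform in
$T$ and a mixing time of order $\log T$. They require the transition and
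observation densities to be bounded above and below, and $N$ to exceed a
threshold determined by these bounds. \citet{ft} show that conditional sequential
Monte Carlo breaks down as the state dimension grows unless $N$ grows
exponentially, and they propose a random walk variant.

\citet{cmk} move each selected particle by an MCMC run. Their Theorems 2 and 3
show that the resulting samplers converge in total variation. Their Theorem 4
gives a rate, but it assumes a minorization for an ideal scheme that contains the
same particle Gibbs step, so the speed of that step is left open. \citet{bls}
propose a similar method independently. \citet{lbss} extend it, with nearly
degenerate models in mind, and prove uniform ergodicity for bounded weights with
unspecified constants. \citet{corenflos} studies Metropolis moves on the particle
indices and orders their lag-one autocovariances. None of these results
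quantifies the gain from generating new values of the states.

We prove three results. Theorem~\ref{th:main}, the main one, bounds the extended
space sampler by a single-site sampler, with a constant that involves neither
$T$, $N$ nor the weights. It yields gaps that are uniform in the series length,
the data and the dimension for models on $\mathbb{R}^d$ outside the scope of the
rates above. Theorem~\ref{th:two} gives matching upper and lower bounds for moves
that condition on an ancestor. It shows that such moves inherit, up to an
absolute constant, every gap bound for backward simulation, including that of
\citet{klsv}. Theorem~\ref{th:deg} gives a gap uniform in $T$ for every $N\ge2$
when the model is only assumed to mix over two time steps. Backward simulation
has no such bound.

With one particle the sampler is a systematic scan. In that case our comparisons
are of the same kind as the detectability lemma of \citet{aalv} and its converse
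\citep{aav}, which suggested our approach; see \citet{gm} and \citet{kjq} for
comparisons of scan orders in MCMC. With several particles the steps act on
different spaces, and each depends on all the earlier particles. The new
ingredient is an argument that localizes the loss of variance in this setting.

Section~\ref{s:states} defines the sampler and factorizes its transition
operator. Section~\ref{s:est} states the convergence results, and
Section~\ref{s:ex} applies them. The Appendix contains the proofs.

\section{Generating the states}\label{s:states}

This section sets up the model, the sampler and the distributions used in the
proofs. Lower case letters stand both for random variables and for their values.
The parameter $\theta$ is fixed and omitted until Section~\ref{s:par}.

\subsection{State space model}

The states $x_1,\dots,x_T$ lie in a standard Borel space with a $\sigma$-finite
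measure $dx$. The transition densities $f_t(x_t|x_{t-1})$ and the observation
densities $g_t(x_t)=g_t(y_t|x_t)$ are finite and strictly positive. We use dummy
states $x_0$ and $x_{T+1}$, with $f_1(\cdot|x_0)$ the initial density and
$f_{T+1}\equiv1$. Put
\[
\beta_t(x_t,x_{t+1:T})=\prod_{s=t+1}^T f_s(x_s|x_{s-1})g_s(x_s).
\]
The smoothing distribution $\pi$ has density $\beta_0/z$, where
$z=p(y_{1:T})<\infty$. The full conditional of $x_t$ is
\begin{equation}
\pi_t(dx|x_{t-1},x_{t+1})=
\frac{f_t(x|x_{t-1})g_t(x)f_{t+1}(x_{t+1}|x)\,dx}{G_t(x_{t-1},x_{t+1})},
\end{equation}
where the normalizing constant $G_t$ is taken to be finite.

\subsection{Sequential Monte Carlo}

Generation $t$ is $S_t=(\xi_t^1,\dots,\xi_t^{N_t})$, where $N_t\ge1$ and
$\xi_t^i=(a_{t-1}^i,x_t^i)$ consists of a parent index and a state. The
importance densities $M_t$ are finite and strictly positive. Given $S_{1:t-1}$,
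the particle filter draws the $\xi_t^i$ independently from
\[
m_t(a,dx)=W_{t-1}^aM_t(x|x_{t-1}^a)\,dx ,
\]
starting from $N_0=1$ and $W_0^1=1$. The weights are
\[
w_t(x',x)=\frac{f_t(x|x')g_t(x)}{M_t(x|x')},\qquad
w_t^i=w_t\big(x_{t-1}^{a_{t-1}^i},x_t^i\big),\qquad
W_t^i=\frac{w_t^i}{\sum_jw_t^j}.
\]
We write $\Psi(dS_{1:t})$ for the law of the filter and
$\widehat z_t=\prod_{s\le t}N_s^{-1}\sum_iw_s^i$. The backward probabilities are
$V_t(a|x)\propto W_{t-1}^af_t(x|x_{t-1}^a)$ for $t=1,\dots,T+1$.

\subsection{MCMC steps}

The run at time $t$ targets the mixture
\begin{equation}\label{mix}
\widehat p_t=\sum_ac_a\pi_t^a,\qquad
\pi_t^a=\pi_t(\cdot|x_{t-1}^a,x_{t+1}),\qquad
c_a\propto W_{t-1}^aG_t(x_{t-1}^a,x_{t+1}),
\end{equation}
which satisfies $\widehat p_t(dx)V_t(a|x)=c_a\pi_t^a(dx)$. It makes $C_t\ge0$
steps of a kernel $K_t$, and we put $L_t=K_t^{C_t}$. The kernel may depend on
$S_{1:t-1}$, on $x_{t+1}$, on the index $b$ of the particle being moved and on
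the other particles $\xi_t^{-b}$. All conditions on kernels are understood to
hold for every value of these variables.

We call a reversible kernel \emph{positive} if its operator on $L^2$ of the
reversing measure is positive semidefinite. Its Dirichlet form is
$\cE(K,h)=\ip{h}{(I-K)h}$.

\begin{assumption}\label{a:pos}
For each $t$, the kernel $K_t$ is reversible for $\widehat p_t$ and $L_t$ is
positive.
\end{assumption}

Reversibility is Assumption 2 of \citet{cmk}. Positivity is automatic if $C_t$
is even. Section~\ref{s:prop} shows that it holds for every $C_t$ with
independence and Gaussian random walk proposals.

\begin{samplingscheme}[Extended space particle Gibbs]\label{ss}
Given $x_{1:T}$
\begin{description}
\item[Step 1] For $t=1,\dots,T$
\begin{description}
\item[Step 1.1] draw $b_t$ uniformly on $\{1,\dots,N_t\}$, and
$\xi_t^i\sim m_t$ independently for $i\ne b_t$,
\item[Step 1.2] draw $x_t^{b_t}\sim L_t(x_t,\cdot)$, with the kernel built from
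$b_t$ and $x_{t+1}$,
\item[Step 1.3] draw $a_{t-1}^{b_t}\sim V_t(\cdot|x_t^{b_t})$.
\end{description}
\item[Step 2] For $t=T,\dots,1$
\begin{description}
\item[Step 2.1] draw $b_t'\sim V_{t+1}(\cdot|x'_{t+1})$,
\item[Step 2.2] draw $x_t'\sim L_t(x_t^{b_t'},\cdot)$, with the kernel built
from $b'_t$ and $x'_{t+1}$.
\end{description}
\end{description}
\end{samplingscheme}

Let $P$ be the transition kernel from $x_{1:T}$ to $x'_{1:T}$. Setting every
$C_t=0$ gives particle Gibbs with backward simulation, whose kernel we denote by
$P_0$.

\begin{remark}
Sampling Scheme 2 of \citet{cmk} is the case $C_T=0$. The case $C_T>0$ is their
scheme applied after appending one unobserved state that is independent of all
the others. Our theorems cover both cases.
\end{remark}

\subsection{Distributions on the extended space}

Both passes go through the variables $Z_t=(S_{1:t},x_{t+1:T})$, which lead from
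$Z_0=x_{1:T}$ to $Z_T=S_{1:T}$. For $t=0,\dots,T$ define
\begin{equation}\label{mu}
\mu_t^+(dS_{1:t},b,dx_{t+1:T})=\Psi(dS_{1:t})\,\frac{\widehat z_t}{z}\,
W_t^b\,\beta_t(x_t^b,x_{t+1:T})\,dx_{t+1:T},
\end{equation}
and let $\mu_t$ be obtained by summing over $b$. Thus $\mu_0^+=\mu_0=\pi$. Under
$\mu_t^+$ we set $x_t=x_t^b$, so that $Z_{t-1}$ and $Z_t$ are defined on the
same space. Put $\omega_t=(S_{1:t-1},b,\xi_t^{-b},x_{t+1:T})$, and write
$\bar h=\E(h|\omega_t,x_t)$ for a function $h$ of $Z_t$.

The next lemma is a time-by-time form of Lemmas 2--4 of \citet{cmk}. The
reversibility and positivity of $P_0$ are due to \citet{cs}.

\begin{lemma}\label{l:fact}
Suppose Assumption~\ref{a:pos} holds, and let $1\le t\le T$.
\begin{description}
\item[(i)] $\mu_t^+$ is a probability measure and, with $a=a_{t-1}^b$,
\begin{equation}\label{fact}
\mu_t^+=\mu_{t-1}(dZ_{t-1})\,V_t(a|x_t)\,\frac1{N_t}\prod_{i\ne b}m_t(d\xi_t^i).
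\end{equation}
The law of $x_t$ given $\omega_t$ is $\widehat p_t$.
\item[(ii)] Define $F_t,R_t:L^2(\mu_t)\to L^2(\mu_{t-1})$ by
$F_th=\E(L_t\bar h|Z_{t-1})$ and $R_th=\E(h|Z_{t-1})$, with expectations under
$\mu_t^+$. Let $F=F_1\cdots F_T$ and $R=R_1\cdots R_T$. Then $P=FF^*$ and
$P_0=RR^*$. In particular both kernels are $\pi$-reversible and positive.
\end{description}
\end{lemma}

\section{Estimation for state space models}\label{s:est}

This section states the convergence rates, first for smoothing and then for
inference with unknown parameters. For a positive semidefinite operator $H$ on
$L^2(\pi)$ with $H1=0$, put
\[
\lambda(H)=\inf_\varphi\frac{\ip{\varphi}{H\varphi}}{\Var_\pi\varphi},
\qquad \Gap(P)=\lambda(I-P).
\]
For any initial law $\nu\ll\pi$, reversibility and positivity give
\begin{equation}
\|\nu P^j-\pi\|_{TV}\le\tfrac12\{1-\Gap(P)\}^j\,\|d\nu/d\pi-1\|_{L^2(\pi)} .
\end{equation}
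The integrated autocorrelation time of a function $\varphi$ with mean zero and
unit variance is $\IACT(\varphi,P)=1+2\sum_{j\ge1}\ip{\varphi}{P^j\varphi}$. We
write $\preceq$ for the order of quadratic forms.

\begin{lemma}\label{l:cons}
If $P\preceq(I+H/c)^{-1}$ for some $c>0$, then
\[
\Gap(P)\ge\frac{\lambda(H)}{c+\lambda(H)},\qquad
\IACT(\varphi,P)\le1+2c\ip{\varphi}{H^{-1}\varphi},
\]
where the last inner product is defined spectrally and may be infinite.
\end{lemma}

\subsection{Smoothing with general weights}

Let $J_t(\cdot,\cdot|x_{t-1},x_{t+1})$ be a positive kernel that is reversible
for the full conditional of $x_t$, and let $J_t^a$ be this kernel at
$x_{t-1}=x_{t-1}^a$. Regard $J_t$ as an update of coordinate $t$ of $x_{1:T}$,
and put
\[
A=\sum_{t=1}^T(I-J_t).
\]
The random scan single-site sampler is $I-A/T$, so $\lambda(A)$ is its gap per
sweep of $T$ updates. We write $A_G$ when each $J_t$ is an exact draw.

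\begin{assumption}\label{a:comp}
There is a $\gamma\in(0,1]$ such that, for each $t$ and all
$h\in L^2(\widehat p_t)$,
\[
\cE(L_t,h)\ge\gamma\sum_ac_a\,\cE(J_t^a,h).
\]
\end{assumption}

The assumption does not ask the run to move between the components of
\eqref{mix}, which may be far apart. Lemma~\ref{l:mh} verifies it for
Metropolis--Hastings kernels. Exact draws from $\widehat p_t$ satisfy it with
$A=A_G$ and $\gamma=1$.

\begin{theorem}\label{th:main}
If Assumptions~\ref{a:pos} and~\ref{a:comp} hold, then for all $T$, all
$N_1,\dots,N_T\ge1$ and all importance densities,
\begin{equation}\label{main}
P\preceq\Big(I+\frac\gamma6A\Big)^{-1},\qquad
\Gap(P)\ge\frac{\gamma\lambda(A)}{6+\gamma\lambda(A)} .
\end{equation}
If $C_T=0$, then \eqref{main} still holds when Assumption~\ref{a:comp} at $t=T$
is replaced by the conditions $\sup w_T\le\kappa\inf w_T$ and
$\gamma\le(N_T-1)/(N_T-2+2\kappa)$.
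\end{theorem}

\begin{remark}
Positivity cannot be dropped. Let $\pi$ be uniform on $\{0,1\}^T$, take
$N_t=C_t=1$, and let $K_t$ flip the state. Then Assumption~\ref{a:comp} holds
with $\gamma=\lambda(A_G)=1$. But Step 2 undoes Step 1, so $P=I$.
\end{remark}

\subsection{A two-sided bound}

We call the moves \emph{local} if
\begin{equation}\label{local}
L_t(x,dx')=\sum_aV_t(a|x)\,J_t^a(x,dx'),\qquad t=1,\dots,T.
\end{equation}
A local move draws one ancestor and then updates the state given that ancestor.
Since $\widehat p_t(dx)L_t(x,dx')=\sum_ac_a\pi_t^a(dx)J_t^a(x,dx')$, it satisfies
Assumption~\ref{a:pos}, and it satisfies Assumption~\ref{a:comp} with equality
and $\gamma=1$. The choice $J_T=I$ corresponds to $C_T=0$. If $J_t$ consists of
$C$ Metropolis steps, a local move needs $O(N_{t-1}+C)$ density evaluations,
compared with $O(N_{t-1}C)$ for a generic run on \eqref{mix}.

\begin{theorem}\label{th:two}
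Suppose that the moves are local, and put $H=A+(I-P_0)$. Then, for every model,
all $N_t\ge1$ and all importance densities,
\[
I-10H\preceq P\preceq\Big(I+\frac1{20}H\Big)^{-1},\qquad
\frac{\lambda(H)}{20+\lambda(H)}\le\Gap(P)\le10\lambda(H).
\]
In particular $\Gap(P)\ge\Gap(P_0)/21$, and
$\IACT(\varphi,P)\le41\,\IACT(\varphi,P_0)$ for every $\varphi$.
\end{theorem}

\begin{remark}
If every $N_t=1$, then $P_0=I$ and $\Gap(P)\le10\lambda(A)$. Hence, for each
model, Theorem~\ref{th:main} with local moves is optimal up to an absolute
constant among gap bounds that hold for all numbers of particles.
\end{remark}

\subsection{Nearly degenerate transitions}

A run that explores the whole mixture \eqref{mix} changes the state and its
ancestor together. The next theorem shows what this adds. It places no bound on
$f_t(x|x')/f_t(x|x'')$.

\begin{theorem}\label{th:deg}
Suppose that Assumption~\ref{a:pos} holds and that $N_t\ge N\ge2$ for all $t$.
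Suppose also that, for some $\kappa\ge1$ and $\gamma\in(0,1]$,
\begin{description}
\item[(i)] $\sup w_t\le\kappa\inf w_t$ for $1\le t\le T$,
\item[(ii)] $G_t(x,x'')\le\kappa\,G_t(x',x'')$ for all $x,x',x''$ and
$2\le t\le T$,
\item[(iii)] $\cE(L_t,h)\ge\gamma\Var_{\widehat p_t}h$ for all $h$ and
$1\le t<T$.
\end{description}
Put $k=2\lceil3\kappa\rceil$ and $\eta=(N-1)/(N-2+2\kappa^2)$. Then, for all
$T$,
\[
\Gap(P)\ge\frac{\gamma\,\eta^{2k}}{53k}.
\]
\end{theorem}

The bound is of order $\gamma/\kappa$ once $N$ is of order $\kappa^3$.
Section~\ref{s:degex} shows that these conditions give no lower bound on
$\Gap(P_0)$ or $\lambda(A)$ that is uniform in $T$.

\subsection{Inference with unknown parameters}\label{s:par}

Consider the sampler that draws $\theta$ from $p(\theta|x_{1:T},y_{1:T})$ and
then applies the kernel $P_\theta$ of Sampling Scheme~\ref{ss}. This is Sampling
Scheme 3 of \citet{cmk} with a single Gibbs block. Let $P_{PG}$ be the resulting
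kernel on the states. Let $P_G$ be the kernel obtained when $P_\theta$ is
replaced by an exact draw from the smoothing distribution. The comparison
argument of \citet{alv} carries our rates over to this sampler.

\begin{corollary}\label{c:par}
If one of Theorems~\ref{th:main}--\ref{th:deg} gives $\Gap(P_\theta)\ge\delta$
for all $\theta$, then $\delta\Gap(P_G)\le\Gap(P_{PG})\le\Gap(P_G)$.
\end{corollary}

\begin{remark}
Our bounds are in $L^2$. They do not give mixing times from the worst starting
point, and they do not cover particle marginal Metropolis--Hastings steps. We
have not determined whether the comparison with $P_0$ in Theorem~\ref{th:two}
extends to all kernels that satisfy Assumption~\ref{a:pos}.
\end{remark}

\section{Examples}\label{s:ex}

\subsection{Proposal densities for the MCMC steps}\label{s:prop}

Metropolis--Hastings kernels with independence or Gaussian random walk proposals
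are known to be positive; see, for example, \citet{baxendale} for the latter.
Indeed, for a target $p$ the accepted moves have joint density
\[
q(x)q(x')\min\Big\{\frac{p(x)}{q(x)},\frac{p(x')}{q(x')}\Big\}
\qquad\text{or}\qquad q(x-x')\min\{p(x),p(x')\},
\]
and each is a product of positive definite kernels. Rejections add a nonnegative
multiplication operator. The next lemma rests on the superadditivity of the
Metropolis Dirichlet form in its target, as used by \citet{mr}.

\begin{lemma}\label{l:mh}
Let each $K_t$ be a Metropolis--Hastings kernel with a proposal $q_t$ of one of
these two types, and let $C_t\ge C\ge1$.
\begin{description}
\item[(i)] If $q_t$ depends on the conditioning variables only through
$x_{t+1}$, then Assumption~\ref{a:comp} holds with $\gamma=1$ when $J_t$ is the
Metropolis--Hastings kernel with proposal $q_t$.
\item[(ii)] Let $q_t$ depend on any of the conditioning variables. Suppose that,
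for every $a$, the Metropolis--Hastings kernel with proposal $q_t$ and target
$\pi_t^a$ has gap at least $\delta>0$. Then Assumption~\ref{a:comp} holds with
$A=A_G$ and $\gamma=C\delta/(1+C\delta)$.
\end{description}
\end{lemma}

\subsection{Stochastic volatility model}

Bounds of the following type, for entropy and for general strongly log-concave
targets, are due to \citet{alz}. The Appendix has a short proof of the case we
need.

\begin{lemma}\label{l:lc}
Let the states lie in $\mathbb{R}^d$ and have a Gaussian Markov prior with
precision matrix $\Lambda$, whose block diagonal part is $\Lambda_0$. If every
$g_t$ is log-concave and $\Lambda\succeq\alpha\Lambda_0$ for some
$\alpha\in(0,1]$, then $\lambda(A_G)\ge\alpha$.
\end{lemma}

Take a stationary Gaussian autoregression with scalar coefficient $\phi$ and
innovation covariance $\Sigma$, and let $T\ge2$. Then $\Lambda$ is the Kronecker
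product of a tridiagonal matrix with $\Sigma^{-1}$. That matrix has diagonal
$(1,1+\phi^2,\dots,1+\phi^2,1)$ and off-diagonal entries $-\phi$. By diagonal
dominance its eigenvalues are at least $(1-|\phi|)^2$, so we may take
$\alpha=(1-|\phi|)^2/2$.

In the stochastic volatility model of \citet[Section 4.3]{cmk}, the density
$g_t(x)\propto\exp(-x/2-y_t^2e^{-x}/2)$ is log-concave. Use local moves at
$t=1,\dots,T$ with exact $J_t$, which only requires draws from univariate
log-concave densities. Theorem~\ref{th:main} gives
\[
\Gap(P)\ge(1-|\phi|)^2/14
\]
for every series length, data set, number of particles and choice of importance
densities.

\subsection{High-dimensional states}

Keep the autoregression, with $\Sigma=I_d$, and suppose that $\log g_t$ is twice
continuously differentiable with $0\preceq-\nabla^2\log g_t\preceq\Gamma I_d$.
Each full conditional then has a potential that is $1$-strongly convex and
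$(2+\Gamma)$-smooth. Theorem 1 of \citet{alpw} applies to a twice continuously
differentiable, $m$-strongly convex and $L$-smooth potential on $\mathbb{R}^d$.
It shows that random walk Metropolis with $N(0,I_d/(2Ld))$ increments has gap at
least $1.972\times10^{-4}\,m/(2eLd)$.

Make $C$ steps with this proposal, for $L=2+\Gamma$, at each time
$t=1,\dots,T$. Lemmas~\ref{l:mh}(ii) and~\ref{l:lc} and Theorem~\ref{th:main}
give
\begin{equation}\label{hd}
\Gap(P)\ge\frac{(1-|\phi|)^2}{28}
\min\Big\{1,\frac{3\times10^{-5}\,C}{(2+\Gamma)d}\Big\}.
\end{equation}
Runs with a length of order $d$ therefore give a gap that is free of $d$, $T$
and the numbers of particles.

For comparison, take $\phi=0$, $g_t(x)=e^{-|x|^2/2}$, $M_t=f_t$ and $N_t=N$. The
prior mean of $g_1$ is $2^{-d/2}$, so $P_0$ changes $x_1$ with probability at
most $(N-1)2^{-d/2}/g_1(x_1)$. Testing with the indicator of $\{|x_1|\le r\}$
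and letting $r\to0$ gives
\[
\Gap(P_0)\le(N-1)2^{-d/2},
\]
whereas \eqref{hd} holds with $\Gamma=1$.

\subsection{A nearly degenerate model}\label{s:degex}

Let $x_t=(u_t,v_t)\in\{1,\dots,n\}^2$ with $n$ even, and let $T\ge2$. The
variables $u_1,v_1,\dots,v_T$ are independent and uniform. For $t\ge2$, the
variable $u_t$ copies $v_{t-1}$ with probability $1-\varepsilon$ and is drawn
uniformly otherwise. Take $g_t\equiv1$, $M_t=f_t$ and $N_t=N\ge2$. Both $w_t$
and $G_t$ are constant, so Theorem~\ref{th:deg} applies with $\kappa=1$. With
exact draws from $\widehat p_t$,
\[
\Gap(P)\ge(1-1/N)^{12}/318\qquad\text{for all }T,\ n\text{ and }\varepsilon.
\]

Now let $\varphi=(-1)^{v_1}$, which has unit variance. For any $J_t$,
\[
\ip{\varphi}{A\varphi}\le\E\{(-1)^{v_1}-(-1)^{u_2}\}^2=2\varepsilon,\qquad
\ip{\varphi}{(I-P_0)\varphi}\le2\Pr(b_1'\ne b_1),
\]
where the probability refers to backward simulation started from $\pi$. Fix $T$
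and $N$, and let $\varepsilon\to0$ and $n\to\infty$. With probability tending to
one, the values of $v$ in each generation are distinct and all copies are exact.
The backward pass then follows the parent indices with probability tending to
one, and it remains on the reference path once it meets it. The final index and
the parents of the other particles are independent and uniform, so
$\Pr(b_1'\ne b_1)\to(1-1/N)^T$. Hence
\[
\limsup\lambda(A+I-P_0)\le2(1-1/N)^T .
\]
Backward simulation, single-site updating and, by Theorem~\ref{th:two}, all
local moves can thus be exponentially slow in $T$ on models where the runs of
\citet{cmk} have a constant gap.

\appendix

\section{Proofs of lemmas}

\textit{Proof of Lemma~\ref{l:fact}.}

Substitute into \eqref{mu} the identities
\[
\widehat z_tW_t^b=\widehat z_{t-1}w_t^b/N_t,\qquad
w_t^b\,m_t(a,dx_t)=W_{t-1}^af_t(x_t|x_{t-1}^a)g_t(x_t)\,dx_t .
\]
This gives
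\[
\mu_t^+=\Psi(dS_{1:t-1})\frac{\widehat z_{t-1}}zW_{t-1}^a
\beta_{t-1}(x_{t-1}^a,x_{t:T})\,dx_{t:T}\;\frac1{N_t}\prod_{i\ne b}m_t(d\xi_t^i),
\]
which is \eqref{fact}. By induction from $\mu_0=\pi$, each $\mu_t^+$ has mass
one. The display also shows that $(a,x_t)$ given $\omega_t$ has law
$c_a\pi_t^a(dx_t)$. This proves (i).

It follows that $L_t$ is a self-adjoint operator on the functions of
$(\omega_t,x_t)$ in $L^2(\mu_t^+)$, with $0\preceq L_t\preceq I$. By
\eqref{fact}, the map $h\mapsto\bar h$ averages over Step 1.3, $L_t$ averages
over Step 1.2, and $\E(\cdot|Z_{t-1})$ averages over Step 1.1. So $F_t$ is the
Markov operator of the passage from $Z_{t-1}$ to $Z_t$. For a function $u$ of
$Z_{t-1}$,
\[
\ip{u}{F_th}=\ip{u}{L_t\bar h}=\ip{L_tu}{h},
\]
and hence $F_t^*u=\E(L_tu|Z_t)$. By \eqref{mu}, the law of $b$ given $Z_t$ is
$V_{t+1}(\cdot|x_{t+1})$. Thus $F_t^*$ is the Markov operator of Steps 2.1 and
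2.2, and $P=FF^*$. Taking $L_t=I$ gives $P_0=RR^*$. \hfill$\square$

\medskip\noindent\textit{Proof of Lemma~\ref{l:cons}.}

The first bound follows by restricting to functions with mean zero. Inversion
reverses the operator order, so for $0<s<1$,
\[
\sum_{j\ge1}s^jP^j=(I-sP)^{-1}-I\preceq s\{(1-s)I+H/c\}^{-1}.
\]
Let $s\uparrow1$ and use monotone convergence. \hfill$\square$

\medskip\noindent\textit{Proof of Lemma~\ref{l:mh}.}

For a target $p$, the Metropolis--Hastings Dirichlet form is
\[
\tfrac12\iint\min\{p(x)q_t(x,x'),\,p(x')q_t(x',x)\}\{h(x)-h(x')\}^2dx\,dx'.
\]
A minimum of sums is at least the sum of the minima. So $\cE(K_t,h)$ is at least
the average, with weights $c_a$, of the forms for the targets $\pi_t^a$. Part
(i) follows because $K_t^{C_t}\preceq K_t$.

For (ii), define $U$ on $L^2(\widehat p_t)$ by
$\ip{h}{Uh}=\sum_ac_a\Var_{\pi_t^a}h$. Then $0\preceq U\preceq I$ and
$I-K_t\succeq\delta U$. Since $s^{C}\le\{1+C(1-s)\}^{-1}$ on $[0,1]$,
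\[
L_t\preceq\{I+C(I-K_t)\}^{-1}\preceq(I+C\delta U)^{-1}
\preceq I-\frac{C\delta}{1+C\delta}U ,
\]
which is the claim. \hfill$\square$

\medskip\noindent\textit{Proof of Lemma~\ref{l:lc}.}

We use two facts from \citet{bl}. Marginals of log-concave functions are
log-concave, and a $c$-strongly log-concave law satisfies
$c\Var h\le\E|\nabla h|^2$.

The case $T=1$ is trivial. Otherwise rescale each state so that $\Lambda_0=I$.
Let $x_e$ and $x_o$ collect the even and the odd states, so that
$x^\top\Lambda x=|x_e|^2+|x_o|^2+2x_e^\top Bx_o$ with
$\|B\|\le\rho:=1-\alpha$. The law of $x_e$ given $x_o$ is $1$-strongly
log-concave, so its covariance is at most $I$. For bounded $h(x_e)$ this gives
\[
|\nabla\E(h|x_o)|^2=|B^\top\Cov(x_e,h|x_o)|^2\le\rho^2\Var(h|x_o).
\]
The form $x^\top\Lambda x-(1-\rho^2)|x_o|^2$ is convex, so the marginal of $x_o$
is $(1-\rho^2)$-strongly log-concave. Therefore
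$(1-\rho^2)\Var\E(h|x_o)\le\rho^2\E\Var(h|x_o)$, which is equivalent to
$\Var\E(h|x_o)\le\rho^2\Var h$.

On functions with mean zero, the projections $\E(\cdot|x_e)$ and $\E(\cdot|x_o)$
thus have a product of norm at most $\rho$, and so a sum of norm at most
$1+\rho$. Hence
\[
\alpha\Var\varphi\le\E\Var(\varphi|x_o)+\E\Var(\varphi|x_e)
\le\ip{\varphi}{A_G\varphi}.
\]
The last step is the Efron--Stein inequality, since the states of one parity are
independent given the others. \hfill$\square$

\section{Proofs of theorems}

Fix $\psi\in L^2(\mu_T)$, and put $\psi_T=\psi$ and $\psi_{t-1}=F_t\psi_t$.
Define the losses
\[
\ell_t=\|\psi_t\|^2-\|\psi_{t-1}\|^2,\qquad\ell_0=0,\qquad
\ell=\sum_t\ell_t=\|\psi\|^2-\|F\psi\|^2 .
\]
Expressions that involve both $Z_{t-1}$ and $Z_t$ are evaluated under $\mu_t^+$.
For a function $h$ of $(\omega_t,x_t)$, write $\cE_t(h)=\ip{h}{(I-L_t)h}$.

All three proofs use the implication
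\begin{equation}\label{crit}
\ip{\psi_0}{H\psi_0}\le c\,\ell\ \text{ for all }\psi
\qquad\Longrightarrow\qquad P\preceq(I+H/c)^{-1}.
\end{equation}
To see it, note that the hypothesis says that $(I+H/c)^{1/2}F$ is a contraction.
Its adjoint is then also a contraction, which gives
$(I+H/c)^{1/2}FF^*(I+H/c)^{1/2}\preceq I$.

\begin{lemma}\label{l:loss}
For each $t$, we have $\cE_t(\psi_{t-1})\le\ell_t$,
$\cE_t(\bar\psi_t)\le\ell_t$ and $\|\psi_t-\psi_{t-1}\|^2\le2\ell_t$.
\end{lemma}

\noindent\textit{Proof.} Put $u=\bar\psi_t$ and $v=\psi_{t-1}$. The definition
of $F_t$ gives $\ip{v}{L_tu}=\|v\|^2$, and $\psi_t-u$ is orthogonal to both $u$
and $v$. Therefore
\begin{align*}
\ell_t&=\|\psi_t-u\|^2+\|u\|^2+\|v\|^2-2\ip{v}{L_tu}\\
&=\|\psi_t-u\|^2+\cE_t(u)+\cE_t(v)+\ip{u-v}{L_t(u-v)},\\
\|\psi_t-v\|^2&=\|\psi_t-u\|^2+\cE_t(u-v)+\ip{u-v}{L_t(u-v)} .
\end{align*}
Every term in the last two lines is nonnegative by Assumption~\ref{a:pos}, and
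$\cE_t(u-v)\le2\cE_t(u)+2\cE_t(v)$. \hfill$\square$

\medskip
We next carry single-site and block updates to the extended spaces. Let
$1\le t<n\le T+1$. Consider $\mu_s$ with $s\le t-2$, or $\mu_{t-1}^+$, where
$x_{t-1}=x_{t-1}^b$. By \eqref{mu}, under each of these measures the law of
$x_{t:n-1}$ given all other variables is $\pi(dx_{t:n-1}|x_{t-1},x_n)$. On each
of them we may therefore define
\[
D_t(h)=\ip{h}{(I-J_t)h},\qquad
D_{t,n}(h)=\E\Var(h\,|\,\text{all variables except }x_{t:n-1}).
\]
The square root of either form is a seminorm bounded by $\|h\|$, and
$D_t\le D_{t,t+1}$ because $J_t$ is positive.

Under $\mu_{t-1}^+$, the pair $(b,x_t)$ has law $c_b\pi_t^b(dx_t)$ given
$(S_{1:t-1},x_{t+1:T})$. For a function $h$ of $Z_{t-1}$ it follows that
$D_t(h)=\E\sum_ac_a\cE\{J_t^a,h(S_{1:t-1},\cdot,x_{t+1:T})\}$. So
Assumption~\ref{a:comp} gives
\begin{equation}\label{DE}
\gamma D_t(h)\le\cE_t(h),
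\end{equation}
and local moves give $D_t(h)=\cE_t(h)$.

\begin{lemma}\label{l:loc}
Let $D$ be $D_t$ or $D_{t,n}$, and let $1\le s\le t-2$. Then $D(F_sh)\le D(h)$
for $h\in L^2(\mu_s)$, and $D(R_s^*h)\le D(h)$ for $h\in L^2(\mu_{s-1})$.
\end{lemma}

\noindent\textit{Proof.} Draw $Z_{s-1}\sim\mu_{s-1}$, and obtain $Z_s\sim\mu_s$
from it by Step 1 at time $s$. Both contain the same $x_{t-1:T}$. Apply to these
states the update that defines $D$, with fresh randomness, and call the modified
variables $Z'_{s-1}$ and $Z_s'$. Among the states, the step at time $s$ reads
only $x_s$ and $x_{s+1}$, and the update changes neither. Hence
\[
F_sh(Z_{s-1})-F_sh(Z'_{s-1})=\E\{h(Z_s)-h(Z_s')\,|\,Z_{s-1},Z_{s-1}'\}.
\]
Since $D(h)=\frac12\E\{h(Z_s)-h(Z_s')\}^2$, and likewise for $D(F_sh)$, Jensen's
inequality gives the first claim. The backward step at time $s$ reads only
$S_{1:s}$ and $x_{s+1}$, so the same argument gives the second.
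\hfill$\square$

\medskip
The last preparatory lemma is needed only for Theorem~\ref{th:deg} and for the
final statement of Theorem~\ref{th:main}. Its Jensen step is the one-period
estimate of \citet{alv} and \citet{ldm}. Put
\[
\sigma_{t,n}^2=\E\Var(\psi_{t-1}\,|\,S_{1:t-1},x_{n:T}),
\]
so that $\sigma_{n,n}=0$ and $D_{t,n}(\psi_{t-1})\le\sigma_{t,n}^2$. Given
$\cG=\sigma(S_{1:t-1},x_{n:T})$, the particle $\xi_t^b$ has under $\mu_t^+$ a
density $r$ with respect to $m_t$, where
\begin{equation}\label{r}
r(a,x)\propto w_t(x_{t-1}^a,x)\int\beta_t(x,x_{t+1:T})\,dx_{t+1:n-1}.
\end{equation}

\begin{lemma}\label{l:res}
Suppose $r\le\bar r$, and put $\eta_t=(N_t-1)/(N_t-2+2\bar r)$. Then
\[
\sqrt{\eta_t}\,\sigma_{t,n}\le\|\psi_t-\psi_{t-1}\|+\sigma_{t+1,n}.
\]
\end{lemma}

\noindent\textit{Proof.} We may assume $N_t\ge2$. By \eqref{fact},
$(b,\xi_t^{-b})$ is independent of $(\xi_t^b,x_{t+1:n-1})$ given $\cG$. So,
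given $\cG$, the variable $\E(\psi_{t-1}|\cG,S_t,b)$ is a function $h(\xi_t^b)$,
and $(b,S_t)$ has law $N_t^{-1}r(\xi^b)\prod_im_t(d\xi^i)$. Consequently
\begin{align*}
\E\{\Var(h(\xi_t^b)|\cG,S_t)\,|\,\cG\}
&=\frac{N_t-1}2\int\frac{r(\xi^1)r(\xi^2)\{h(\xi^1)-h(\xi^2)\}^2}
{\sum_ir(\xi^i)}\prod_im_t(d\xi^i)\\
&\ge\eta_t\Var(h(\xi_t^b)|\cG).
\end{align*}
Here we used $r(\xi^1)+r(\xi^2)\le2\bar r$, and Jensen's inequality for the other
$N_t-2$ terms of the denominator, which have mean one. Take expectations and add
$\|\psi_{t-1}-h(\xi_t^b)\|^2$ to both sides. As $\eta_t\le1$, we obtain
\[
\eta_t\sigma_{t,n}^2\le\E\Var(\psi_{t-1}|\cG,S_t)
\le\|\psi_{t-1}-\E(\psi_t|\cG,S_t)\|^2 .
\]
The triangle inequality completes the proof. \hfill$\square$

\medskip\noindent\textit{Proof of Theorem~\ref{th:main}.}

For $t\ge2$, apply Lemma~\ref{l:loc}, then the triangle inequality under
$\mu_{t-1}^+$, and then \eqref{DE} and Lemma~\ref{l:loss}:
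\begin{equation}\label{key}
\sqrt{D_t(\psi_0)}\le\sqrt{D_t(\psi_{t-2})}
\le\|\psi_{t-1}-\psi_{t-2}\|+\sqrt{D_t(\psi_{t-1})}
\le\sqrt{2\ell_{t-1}}+\sqrt{\ell_t/\gamma}.
\end{equation}
For $t=1$ the final bound follows directly from \eqref{DE} and
Lemma~\ref{l:loss}. Minkowski's inequality now gives
\begin{equation}\label{six}
\ip{\psi_0}{A\psi_0}=\sum_tD_t(\psi_0)\le(\sqrt2+\gamma^{-1/2})^2\ell
\le6\ell/\gamma .
\end{equation}
Then \eqref{main} follows from \eqref{crit} and Lemma~\ref{l:cons}.

Assumption~\ref{a:comp} at $t=T$ was used only to show that
$D_T(\psi_{T-1})\le\ell_T/\gamma$. If $C_T=0$, then $\psi_{T-1}$ is a
conditional expectation of $\psi_T$, so $\|\psi_T-\psi_{T-1}\|^2=\ell_T$. Under
the replacement conditions, Lemma~\ref{l:res} applies with $t=T$, $n=T+1$ and
$\bar r=\kappa$. It gives
$D_T(\psi_{T-1})\le\sigma_{T,T+1}^2\le\ell_T/\gamma$. \hfill$\square$

\medskip\noindent\textit{Proof of Theorem~\ref{th:two}.}

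For $\varphi\in L^2(\pi)$ put
\[
e_A=\ip{\varphi}{A\varphi},\qquad e_0=\ip{\varphi}{(I-P_0)\varphi},\qquad
s=\sqrt{e_A}+\sqrt{e_0}.
\]
Let $u_0=\varphi$ and $u_t=R_t^*u_{t-1}=\E(u_{t-1}|Z_t)$. By Pythagoras,
$\sum_t\|u_t-u_{t-1}\|^2=\|\varphi\|^2-\|R^*\varphi\|^2=e_0$. Locality of the
moves, the triangle inequality and Lemma~\ref{l:loc} give
\[
\sqrt{\cE_t(u_{t-1})}=\sqrt{D_t(u_{t-1})}
\le\|u_{t-1}-u_{t-2}\|+\sqrt{D_t(\varphi)},
\]
where the first term on the right is absent for $t=1$. Hence
$\sum_t\cE_t(u_{t-1})\le s^2$. Next,
\[
\ip{u_t}{\psi_t}-\ip{u_{t-1}}{\psi_{t-1}}=\ip{u_{t-1}}{(I-L_t)\bar\psi_t}.
\]
Sum over $t$, and use the Cauchy--Schwarz inequality and Lemma~\ref{l:loss}. For
all $\varphi$ and $\psi$ we get
\begin{equation}\label{cross}
|\ip{R^*\varphi}{\psi}-\ip{\varphi}{F\psi}|\le s\sqrt\ell .
\end{equation}

First let $\psi$ be arbitrary and take $\varphi=F\psi$. Then $e_A\le6\ell$ by
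\eqref{six}, and \eqref{cross} gives
\[
e_0=\|\varphi\|^2-\|R^*\varphi\|^2
\le\|\varphi\|^2+\|\psi\|^2-2\ip{R^*\varphi}{\psi}\le\ell+2s\sqrt\ell .
\]
Thus $(\sqrt{e_0}-\sqrt\ell)^2\le(2+2\sqrt6)\ell\le7\ell$, so that
$e_0\le14\ell$ and $e_A+e_0\le20\ell$. By \eqref{crit},
$P\preceq(I+H/20)^{-1}$.

Now let $\varphi$ be arbitrary and take $\psi=R^*\varphi$, so that
$\|\varphi\|^2=\|\psi\|^2+e_0$. Put
$y=\|\varphi\|^2+\|\psi\|^2-2\ip{\varphi}{F\psi}$. Expanding squares shows that
\[
y=\ell+\|\varphi-F\psi\|^2=\ip{\varphi}{(I-P)\varphi}+\|\psi-F^*\varphi\|^2 .
\]
In particular $\ell\le y$, and \eqref{cross} gives
$y\le e_0+2s\sqrt\ell\le e_0+2s^2+y/2$. Therefore
\[
\ip{\varphi}{(I-P)\varphi}\le y\le2e_0+4s^2\le10(e_A+e_0),
\]
which is $I-P\preceq10H$.

The bounds on $\Gap(P)$ in terms of $\lambda(H)$ follow. For the last two
claims, $H\succeq I-P_0$ gives $P\preceq\{I+(I-P_0)/20\}^{-1}$. Apply
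Lemma~\ref{l:cons}, and use $\Gap(P_0)\le1$, $\IACT(\varphi,P_0)\ge1$ and
$2\ip{\varphi}{(I-P_0)^{-1}\varphi}=1+\IACT(\varphi,P_0)$. \hfill$\square$

\medskip\noindent\textit{Proof of Theorem~\ref{th:deg}.}

We first bound the block forms of $\psi_0$ by the losses. If $n\ge t+2$, the
integral in \eqref{r} depends on $x$ only through the factor
$G_{t+1}(x,x_{t+2})$ that results from integrating out $x_{t+1}$. Conditions (i)
and (ii) then give $\sup r\le\kappa^2\inf r\le\kappa^2$. The same bound holds for
$t=T$ and $n=T+1$. In these cases Lemmas~\ref{l:loss} and~\ref{l:res} give
\[
\sigma_{t,n}\le\eta^{-1/2}\big(\sqrt{2\ell_t}+\sigma_{t+1,n}\big).
\]
In the remaining case $n=t+1\le T$, condition (iii) and Lemma~\ref{l:loss} give
$\sigma_{t,t+1}^2\le\ell_t/\gamma$. Iterate these bounds, and argue as in
\eqref{key} with $D_{t,n}$ in place of $D_t$. The result is
\begin{equation}\label{block}
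\sqrt{D_{t,n}(\psi_0)}\le\sqrt{2\ell_{t-1}}+\sigma_{t,n}
\le\eta^{-(n-t)/2}\sqrt{2/\gamma}\sum_{s=t-1}^{n-1}\sqrt{\ell_s}.
\end{equation}
Split $\{1,\dots,T\}$ into consecutive blocks $\cI_1,\cI_2,\dots$ of length $k$,
the last possibly shorter, and put $\cI_0=\emptyset$. Let $Q_j$ be the
conditional expectation under $\pi$ given the states outside
$\cI_{j-1}\cup\cI_j$. Apply \eqref{block} to each of these unions. Each sum has
at most $2k+1$ terms, and each $\ell_s$ occurs in at most three sums. By the
Cauchy--Schwarz inequality,
\begin{equation}\label{blocksum}
\sum_j\|\psi_0-Q_j\psi_0\|^2\le6(2k+1)\eta^{-2k}\ell/\gamma .
\end{equation}

We next show that, for all $\varphi\in L^2(\pi)$,
\begin{equation}\label{poinc}
\Var_\pi\varphi\le4\sum_j\|\varphi-Q_j\varphi\|^2 .
\end{equation}
The argument is a martingale decomposition in the manner of \citet{ly}. Let
$E_j$ be the conditional expectation given the states after $\cI_j$, with
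$E_j=I$ for $j\le0$. The increments $\Delta_j=(E_{j-1}-E_j)\varphi$ are
orthogonal, and $\sum_j\|\Delta_j\|^2=\Var_\pi\varphi$. Put
\[
\zeta_j=Q_j(\Delta_{j-2}+\Delta_{j-1}+\Delta_j)=Q_jE_{j-3}\varphi-E_j\varphi .
\]
By the Markov property $Q_j$ commutes with $E_{j-3}$. Also $E_jQ_j=E_j$. Hence
\begin{equation}\label{Dj}
\Delta_j=(E_{j-1}-E_j)(\varphi-Q_j\varphi)+E_{j-1}\zeta_j .
\end{equation}
For $j\le2$ we have $Q_j=E_j$ and $\zeta_j=0$. For $j\ge3$, condition on the
states after $\cI_j$. Then $\zeta_j$ is a centred function of $x_{\cI_{j-2}}$,
and the remaining states form a Markov chain in reversed time. By (ii), its
two-step kernel satisfies
\[
\pi(dx_{t-1}|x_{t+1})=
\frac{p(dx_{t-1}|y_{1:t-1})\,G_t(x_{t-1},x_{t+1})}
{\int p(dx'_{t-1}|y_{1:t-1})\,G_t(x'_{t-1},x_{t+1})}
\ge\kappa^{-1}p(dx_{t-1}|y_{1:t-1}).
\]
The kernel from $x_{\cI_j}$ to $x_{\cI_{j-2}}$ passes through $k/2$ such steps.
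Its Dobrushin coefficient is therefore at most
$(1-1/\kappa)^{k/2}\le e^{-3}<1/12$. Composing this kernel with its adjoint gives
a reversible kernel with no larger coefficient, and that coefficient bounds the
norm of a reversible kernel on centred functions. It follows that
\[
\|E_{j-1}\zeta_j\|^2\le\tfrac1{12}\|\zeta_j\|^2
\le\tfrac1{12}\big(\|\Delta_{j-2}\|^2+\|\Delta_{j-1}\|^2+\|\Delta_j\|^2\big).
\]
The right sides sum to at most $\frac14\Var_\pi\varphi$. Minkowski's inequality
applied to \eqref{Dj} then gives \eqref{poinc}.

Since $k\ge6$, \eqref{blocksum} and \eqref{poinc} yield
$\Var_\pi\psi_0\le52k\,\eta^{-2k}\ell/\gamma$. Apply \eqref{crit} and
Lemma~\ref{l:cons} with $H\varphi=\varphi-\pi(\varphi)$ to obtain
\[
\Gap(P)\ge\frac{\gamma\eta^{2k}}{52k+\gamma\eta^{2k}}
\ge\frac{\gamma\eta^{2k}}{53k},
\]
as claimed. \hfill$\square$

\medskip\noindent\textit{Proof of Corollary~\ref{c:par}.}

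Both kernels are reversible for $p(x_{1:T}|y_{1:T})$. The Dirichlet form of
$P_{PG}$ at $\varphi$ is the posterior mean over $\theta$ of
$\cE(P_\theta,\varphi)$. That of $P_G$ is the posterior mean of
$\Var(\varphi|\theta,y_{1:T})$. For each $\theta$ the first quantity lies
between $\delta$ times the second and the second, because
$\Gap(P_\theta)\ge\delta$ and $P_\theta$ is positive. \hfill$\square$

\end{document}
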